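\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sS}{\mathsf S}
\newcommand{\sA}{\mathsf A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\artanh}{\operatorname{artanh}}
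\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Recovering the true reward in Inverse Entropy-regularized\\
Reinforcement Learning: a smoothness threshold and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A soft-optimal policy determines the reward only up to potential shaping.
Nonparametric inverse reinforcement learning therefore estimates a normalized
reward, which is in general not the one the expert optimizes. We show that the
normalization can be dropped when the reward is smoother than the dynamics.
Let the reward be $\beta$-H\"older and the transition density
$\alpha$-H\"older on a $d$-dimensional state space. If $\beta\le\alpha$, no
kernel identifies the reward. If $\beta>\alpha$, then for a generic kernel one
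expert policy determines the reward up to an additive constant, and it
determines the discount factor unless the value function is constant. We then
find the minimax rate for estimating the true reward from one trajectory, with
no logarithmic gap, when the discount factor is known, $\alpha>d/2$, and the
kernel is rough at every scale. We treat both known and unknown kernels and
locate the boundary at which the two rates separate. For sufficiently smooth
rewards, the true reward can be estimated at a strictly faster rate than the
expert's policy.
\end{abstract}

\tableofcontents

\section{Introduction}

Inverse reinforcement learning (IRL) asks which reward an observed agent
optimizes in a Markov decision process (MDP). A main reason to want a reward,
and not only a copy of the policy, is that a reward can be optimized again
after the environment has changed. For this purpose one needs the reward that
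the agent really has.

The obstacle is potential shaping \cite{NHR,NR}. Adding
$f(s)-\gamma\E[f(S')\mid s,a]$ to the reward leaves the optimal policy
unchanged for every bounded $f$, with or without entropy regularization.
Belomestny, Naumov, Rubtsov and Samsonov \cite{BNRS} respond by estimating the
compatible reward of least $L_2$ norm. They prove rates for this
representative, using one H\"older exponent for both the soft $Q$-function and
the transition kernel. As they note, the choice of a representative is a
convention. It need not return the expert's reward even with unlimited data;
see Remark~\ref{rem:LS}.

In this paper the reward and the kernel have different exponents. A preference
such as staying near a target is a smooth function of the state, whereas the
effect of an action may depend on irregular terrain. Two nearby states then
have almost the same reward but noticeably different dynamics. A single
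environment thus contains the variation that is usually obtained from several.
Concretely, the expert's log-odds between two actions satisfy
\begin{equation}\label{eq:odds}
\lambda\log\frac{\pi^\star(1\mid\cdot)}{\pi^\star(0\mid\cdot)}
=(R_1-R_0)+\gamma(P_1-P_0)V .
\end{equation}
At fine scales the first term is negligible, and the second reveals the value
function $V$. This is exactly the potential that the policy was supposed to
leave undetermined. The statistical difficulty is that the fine structure of
the kernel is faint and must be learned from the same trajectory.

\paragraph{Literature overview}
The set of rewards compatible with a soft-optimal policy is described in
\cite{CCS}. The corresponding results for dynamic discrete choice go back to
\cite{HM,MT}, and \cite{RR} is a recent survey of both fields. There are three
established ways of dealing with the ambiguity. The first fixes a
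representative, by a least-norm rule \cite{BNRS} or by a normalization
\cite{vdLBK}. The second observes experts in several environments
\cite{CCS,Rolland,SK24,Villin}. The third imposes structural restrictions on
the reward, such as dependence on the state alone \cite{FLL}, linearity in
finitely many features \cite{Rolland,SK26}, or the exclusion and shape
restrictions of \cite{AD,HKS}. The last two papers are the closest to our
identification argument, since smoothness acts as an approximate exclusion
restriction between nearby states. Our reward class, however, is dense in the
space of all continuous state--action rewards. We know of no earlier estimator
that recovers an unnormalized reward in a full H\"older ball from one expert in
one environment.

The idea of separating a rough regressor from a smooth confounder comes from
spatial statistics \cite{Paciorek}. Datta and Stein \cite{DS} characterize when
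a finite-dimensional slope is consistently estimable in this way. In
\eqref{eq:odds} the slope is a function and the regressor is an unknown compact
operator. This links our problem to nonparametric instrumental regression
\cite{CR} and to estimation with many weak instruments \cite{CS,vdLKB}. Our
estimator combines the split-sample device of \cite{AK} with a one-step bias
correction, of the kind used for normalized rewards in \cite{vdLBK}. Our lower
bound uses mixtures over hidden signs, as \cite{Robins} does for independent
data.

\paragraph{Main contributions.}
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $\beta$-H\"older rewards and $\alpha$-H\"older kernels,
identification fails for every kernel if $\beta\le\alpha$ and holds for a
generic kernel if $\beta>\alpha$. This includes the discount factor
(Theorem~\ref{thm:ident}).

\item Suppose that the kernel is rough of order $\alpha>d/2$ in the current
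state and smoothing of order $t>\alpha+d$ in the next state. Put
\begin{equation}\label{eq:qtau}
q=\frac{\beta+t}{\beta-\alpha},\qquad
\tau=t+q\alpha=(q-1)\beta=\frac{\beta(\alpha+t)}{\beta-\alpha}.
\end{equation}
The minimax squared $L_2$ risk for the true reward, from $N$ transitions and
with the kernel unknown, is of order
\[
N^{-\frac{2\beta}{2\beta+2\tau+d}}+N^{-\frac{4\beta}{2\beta+4\tau+(1+q)d}} .
\]
With a known kernel it is of the order of the first term
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The estimator is explicit.

\item The same rate bounds the regularized regret of the estimated reward in
any new environment with bounded densities (Corollary~\ref{cor:transfer}).

\item The policy cannot be estimated faster than $N^{-2\alpha/(2\alpha+d)}$ in
this model, while the exponent for the reward tends to one as $\beta\to\infty$.
Hence, for large $\beta$, no bound on the reward error by a multiple of the
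behavior-cloning error can be sharp.
\end{enumerate}

\paragraph{Paper organization.}
Section~\ref{sec:setup} fixes the control problem. Section~\ref{sec:ident}
treats identification. Section~\ref{sec:rates} states the minimax results, and
Section~\ref{sec:est} constructs and analyzes the estimator. The remaining
proofs are in Appendices~\ref{app:ident}--\ref{app:lower}.
Appendix~\ref{app:ext} discusses the scope of the results.

\paragraph{Notation}
The state space is the torus $\sS=\mathbb R^d/\mathbb Z^d$ with Lebesgue
measure. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the $L_2$ inner product
and norm, and $\|\cdot\|$ also for operator norms. The exponents
$\alpha,\beta>0$ are not integers, $\cC^\beta$ is the H\"older space, and
$\cC^0$ is the space of continuous functions. For a function of two states,
\[
\|p\|_\alpha=\sup_{s'}\|p(\cdot,s')\|_{\cC^\alpha}+\sup_s\|p(s,\cdot)\|_{\cC^\alpha}.
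\]
Fix $t>0$ and a periodized Daubechies basis
$\{1\}\cup\bigcup_{j\ge0}\Psi_j$ with more than $\alpha+\beta+t+2$ derivatives
and vanishing moments. Here $|\Psi_j|\asymp2^{jd}$. Let $\Delta_j$ be the
projection onto the span of $\Psi_j$, and let $\Pi_j$ be the projection onto
the constants and the levels below $j$. With $m=\lceil\beta\rceil$, define
\[
|f|_{-t}^2=\sum_l2^{-2lt}\|\Delta_lf\|^2,\quad
[f]_\beta=\sup_l2^{l\beta}\|\Delta_lf\|,\quad
\omega_j(f)=\sum_l\min\{1,2^{m(l-j)}\}\|\Delta_lf\| .
\]
The last quantity is an $L_2$ modulus of smoothness at scale $2^{-j}$. We use
the standard wavelet characterizations \cite[Chapter~4]{GN}. For $f$ of mean
zero, $|f|_{-t}$ is equivalent to the Sobolev norm of order $-t$, the same
holds for positive orders, and
$\|f\|_{\cC^\beta}\asymp\sup_j\max_{\psi\in\Psi_j}2^{j(\beta+d/2)}|\ip f\psi|$.
In particular $[f]_\beta\lesssim\|f\|_{\cC^\beta}$. Constants $c,C$ and those
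hidden in $\lesssim$ and $\asymp$ may depend on the basis and on the model
parameters, but never on $N$ or on resolution levels.

\section{Entropy-regularized reinforcement learning}\label{sec:setup}

The action set $\sA$ is finite and contains two actions labelled $0$ and $1$.
Action $a$ has transition density $p_a(s,s')$, transition operator
$P_af=\int p_a(\cdot,s')f(s')\,ds'$ and bounded reward $R_a:\sS\to\mathbb R$.
We put $\|R\|^2=\sum_a\|R_a\|^2$. Given a discount factor $\gamma\in(0,1)$ and
a temperature $\lambda>0$, the expert maximizes
\[
J(\pi)=\E^\pi\sum_{i\ge0}\gamma^i\{R_{A_i}(S_i)-\lambda\log\pi(A_i\mid S_i)\}.
\]
The temperature only fixes the unit of the reward and is taken as known. The
optimal value $V$ and policy $\pi^\star$ are given by the unique bounded
solution of the soft Bellman equations \cite{Haarnoja}
\begin{equation}\label{eq:bellman}
Q_a=R_a+\gamma P_aV,\qquad e^{V/\lambda}=\sum_ae^{Q_a/\lambda},\qquad
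r_a:=\lambda\log\pi^\star(a\mid\cdot)=Q_a-V .
\end{equation}
Consequently
\begin{equation}\label{eq:shape}
R_a=r_a+(\Id-\gamma P_a)V .
\end{equation}
Conversely, substitution into \eqref{eq:bellman} shows that
$r_a+(\Id-\gamma P_a)f$ induces $\pi^\star$ for every bounded $f$. These are
the \emph{compatible} rewards \cite{CCS,BNRS}.

\begin{lemma}\label{lem:stab}
Suppose that $p_a\le L$ for all $a$. Then
$\|(\Id-\gamma P_0)^{-1}\|\le1+L/(1-\gamma)$. If bounded rewards $R,R'$ have
optimal policies $\pi,\pi'$, then
$\int\KL(\pi(\cdot\mid s)\mid\pi'(\cdot\mid s))\,ds\lesssim\|R-R'\|^2$.
\end{lemma}
\begin{proof}
We have $\|P_0^if\|_\infty\le L\|f\|$ for $i\ge1$, which gives the first claim.
Let $u=\max_a|R_a-R_a'|$ and $x=\max_a\|P_a|V-V'|\|_\infty$. By
\eqref{eq:bellman}, $|V-V'|\le\max_a|Q_a-Q_a'|\le u+\gamma x$. Hence
$x\le L\|u\|+\gamma x$, and $\|\max_a|Q_a-Q'_a|\|\lesssim\|u\|$. By Hoeffding's
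lemma, the divergence at $s$ is at most
$\max_a|Q_a(s)-Q'_a(s)|^2/(2\lambda^2)$; see \cite[Appendix~B]{BNRS}.
\end{proof}

\section{The inverse problem for smooth rewards}\label{sec:ident}

\subsection{The identification threshold}

Two ambiguities can never be removed. A constant may be added to the reward.
Also, if $V$ is constant, then $\pi^\star(a\mid s)\propto e^{R_a(s)/\lambda}$
for every discount factor. We ask whether these are the only ambiguities.

\begin{definition}
A kernel is \emph{identifying} if the following holds whenever $(R,\gamma)$ and
$(R',\gamma')$, with all $R_a,R'_a\in\cC^\beta$, induce the same policy: $R-R'$
is constant on $\sS\times\sA$, and either $\gamma=\gamma'$ or $V$ is constant.
\end{definition}

Let $\mathcal P^\alpha$ be the set of kernels with strictly positive densities
and $\max_a\|p_a\|_\alpha<\infty$, with the topology of this norm. It is an
open subset of a complete metric space. To describe random perturbations, let
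$\kappa\in\cC^\alpha$ have mean zero and no other vanishing Fourier
coefficient. With independent uniform signs $\zeta_\psi$, put
\begin{equation}\label{eq:B}
B=\sum_{j\ge0}\sum_{\psi\in\Psi_j}2^{-j(\alpha+d/2)}\zeta_\psi\psi\in\cC^\alpha .
\end{equation}

\begin{theorem}\label{thm:ident}
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $\beta\le\alpha$. For every kernel in $\mathcal P^\alpha$, every
$\gamma$ and every reward in $\cC^\beta$, the compatible rewards in $\cC^\beta$
form an infinite-dimensional affine space.
\item Let $\beta>\alpha$. The identifying kernels form a dense $G_\delta$
subset of $\mathcal P^\alpha$. Moreover, for every kernel in
$\mathcal P^\alpha$ and every sufficiently small $\eta>0$, replacing
$p_1(s,s')$ by $p_1(s,s')+\eta B(s)\kappa(s-s')$ gives an identifying kernel
almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:ident}.\end{proof}

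The exceptional set in (b) does not depend on the reward. One kernel identifies
all smooth rewards simultaneously.

\begin{remark}\label{rem:LS}
The least-squares reward of \cite{BNRS} is orthogonal to all shaping terms in
$L_2(\rho^\star)$, where $\rho^\star$ is the stationary state--action law. In
that space, the inner product of a function $f$ of the state with its own
shaping term is at least $(1-\gamma)\|f\|^2_{\rho^\star}$. So if the true
reward is a nonconstant function of the state, the least-squares reward never
equals it up to a constant.
\end{remark}

\subsection{An explicit model and consistent recovery}

Consider a walker whose speed depends on the terrain:
\begin{equation}\label{eq:walker}
S_{i+1}=S_i+B(S_i)v_{A_i}+\xi_{i+1}\pmod{\mathbb Z^d}.
\end{equation}
Here $B$ is any continuous real function, $v_0=0$, the vectors $v_a$ span
$\mathbb R^d$, and the $\xi_i$ are i.i.d.\ nondegenerate Gaussian vectors. An
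arbitrarily small patch of rough terrain determines the reward everywhere.

\begin{proposition}\label{prop:walker}
Let $O\subset\sS$ be open and nonempty, and suppose that $B$ is of class
$\cC^\beta$ on no ball in $O$. For known $\gamma$, the policy in
\eqref{eq:walker} determines a reward in $\cC^\beta$ up to a constant. If
$O=\sS$, the kernel is identifying.
\end{proposition}
\begin{proof}See Appendix~\ref{app:walker}.\end{proof}

From now on we fix the additive constant by $\int R_0=0$ and write
\[
\mathcal R^\beta(K)=\Big\{R:\ \max_a\|R_a\|_{\cC^\beta}\le K,\ \int R_0=0\Big\}.
\]
The data are one expert trajectory $(S_0,A_0,\dots,A_{N-1},S_N)$.

\begin{corollary}\label{cor:cons}
Let the unknown kernel $P\in\mathcal P^\alpha$ be identifying, let
$R\in\mathcal R^\beta(K)$, and let the unknown $\gamma$ lie in a given compact
set $\Gamma\subset(0,1)$. There are estimators such that
$\|\wh R-R\|_\infty\to0$ in probability, and $\wh\gamma\to\gamma$ in
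probability if $V$ is not constant.
\end{corollary}
\begin{proof}
The chain is uniformly ergodic, and $\pi^\star$ and the $p_a$ are continuous
and positive. So histograms with slowly shrinking cells give uniformly
consistent estimates $\wh\pi$ and $\wh p_a$. Over
$\mathcal R^\beta(K)\times\Gamma$, which is compact in the uniform norm,
minimize the uniform distance between $\wh\pi$ and the optimal policy under
$\wh P$. By the contraction property of \eqref{eq:bellman}, this criterion
converges uniformly to its continuous population version. Hence the minimizers
approach the zero set of the latter, which is described by identification.
\end{proof}

\section{Statistical guarantees for the true reward}\label{sec:rates}

In the rest of the paper $\beta>\alpha$ and $\gamma$ is known.

\subsection{Kernels that are rough at every scale}

\begin{assumption}\label{as:dens}
For every $a$, $p_a\ge1/L$ and $\|p_a\|_\alpha\le L$.
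\end{assumption}

This class contains smooth kernels, so a uniform rate requires a lower bound on
roughness.

\begin{assumption}\label{as:rough}
For all $f\in L_2$ of mean zero, all $j\ge0$ and $a\in\{0,1\}$,
\begin{align}
\|P_0f\|&\le L|f|_{-t},\label{eq:R1}\\
\|\Delta_jP_af\|&\le L2^{-j\alpha}|f|_{-t}+\tfrac L{j+1}\omega_j(f),\label{eq:R2}\\
\|\Delta_j(P_1-P_0)f\|&\ge L^{-1}2^{-j\alpha}|f|_{-t}-\tfrac L{j+1}\omega_j(f).\label{eq:R3}
\end{align}
\end{assumption}

In words, the oscillation of $(P_1-P_0)f$ at scale $h$ is of order
$h^\alpha|f|_{-t}$, up to a vanishing fraction of the oscillation of $f$
itself. The exponent $t$ measures how much the process noise smooths $f$, as in
the link conditions of \cite{CR}.

\begin{proposition}\label{prop:example}
Let $t>\alpha+d$, and let
$p_a(s,s')=p^\circ_a(s,s')+\ind{a=1}B(s)\kappa(s-s')$ be positive, where the
$p_a^\circ$ are $\cC^\infty$ transition densities. Suppose that $\kappa$ has
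mean zero and Fourier coefficients of modulus $\asymp|\xi|^{-t}$ for $\xi\ne0$.
Suppose that $B\in\cC^\alpha$ and $|\ip B\psi|\gtrsim2^{-j(\alpha+d/2)}$ for
all $j$ and $\psi\in\Psi_j$. Then Assumptions~\ref{as:dens}
and~\ref{as:rough} hold for some $L$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:example}.\end{proof}

For such $\kappa$, this covers the perturbation in Theorem~\ref{thm:ident}(b)
of any smooth positive kernel. It also covers an action that slips with a
terrain-dependent probability $B(s)$, in which case $\kappa$ is the difference
between two displacement densities.

\subsection{Upper bound and transfer}

Let $\mathfrak M$ be the set of pairs $(P,R)$ such that $P$ satisfies
Assumptions~\ref{as:dens} and~\ref{as:rough} and $R\in\mathcal R^\beta(K)$.
With $q$ and $\tau$ from \eqref{eq:qtau}, define
\[
\varepsilon_N^\circ=N^{-\frac{2\beta}{2\beta+2\tau+d}},\qquad
\varepsilon_N=\max\Big\{\varepsilon_N^\circ,\ N^{-\frac{4\beta}{2\beta+4\tau+(1+q)d}}\Big\}.
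\]

\begin{theorem}\label{thm:upper}
Let $\beta>\alpha>d/2$ and $t>0$. For any law of $S_0$, the output of
Algorithm~\ref{alg}, which does not use $P$, satisfies
\[
\sup_{(P,R)\in\mathfrak M}\E\|\wh R-R\|^2\lesssim\varepsilon_N .
\]
The version of the algorithm for a known kernel attains $\varepsilon_N^\circ$.
\end{theorem}
\begin{proof}See Section~\ref{sec:final}.\end{proof}

\begin{corollary}\label{cor:transfer}
In the setting of Theorem~\ref{thm:upper}, consider a new environment with
discount factor $\gamma'$, whose initial and transition densities are bounded
by $L'$. Let $J'$ be its regularized objective for the true reward. Let $\pi'$
and $\wh\pi'$ be its optimal policies for $R$ and $\wh R$. Then
$\E[J'(\pi')-J'(\wh\pi')]\le C\varepsilon_N$, where $C$ depends on the new
environment only through $L'$ and $\gamma'$.
\end{corollary}
\begin{proof}
Substituting \eqref{eq:shape} for the new environment into $J'$ and telescoping
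gives
\[
J'(\pi')-J'(\wh\pi')=\lambda\sum_i(\gamma')^i\,
\E^{\wh\pi'}\KL\big(\wh\pi'(\cdot\mid S_i)\mid\pi'(\cdot\mid S_i)\big).
\]
Each $S_i$ has density at most $L'$. Apply Lemma~\ref{lem:stab} and
Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Minimax lower bounds}

\begin{theorem}\label{thm:lower}
Let $\beta>\alpha>0$ and $t>\alpha+d$, let $S_0$ be uniform, and let $L$ exceed
a constant depending on the other model parameters. For all large $N$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\inf_{\wh R}\sup_{\mathfrak M}\E\|\wh R-R\|^2\gtrsim\varepsilon_N^\circ$,
even if $\wh R$ may depend on $P$;
\item $\inf_{\wh R}\sup_{\mathfrak M}\E\|\wh R-R\|^2\gtrsim\varepsilon_N$ for
estimators based on the trajectory;
\item $\inf_{\wh\pi}\sup_{\mathfrak M}\E\|\wh\pi-\pi^\star\|^2\gtrsim
N^{-2\alpha/(2\alpha+d)}$ for estimators based on the trajectory.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

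When both theorems apply, the minimax rates are $\varepsilon_N^\circ$ and
$\varepsilon_N$. Comparing exponents, ignorance of the kernel slows the rate if
and only if
\[
2\beta(\beta-\alpha)<d(\alpha+t).
\]
Both exponents tend to zero as $\beta\downarrow\alpha$, in agreement with
Theorem~\ref{thm:ident}(a), and to one as $\beta\to\infty$. For example, take
$d=1$, $\alpha=3/4$, $t=2$ and $\beta=21/2$. Then the reward can be estimated
with risk $O(N^{-3/4})$, while every policy estimator has worst-case risk at
least $cN^{-3/5}$.

\section{Unknown transition operator: fine-scale instruments and bias correction}
\label{sec:est}

\subsection{An equation for the reward of one action}

The value function is in general only $\alpha$-smooth, so a sieve approximates
it poorly. We therefore take the smooth function $R_0$ as the unknown. Define
\[
\cT_a=(\Id-\gamma P_a)(\Id-\gamma P_0)^{-1},\qquad \cF_a(g)=r_a+\cT_a(g-r_0).
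\]
Thus $(\cF_a(g))_a$ is the compatible reward that pays $g$ for action $0$. By
\eqref{eq:shape}, $R_a=\cF_a(R_0)$. The next lemma implies that $\cF_1(g)$ is
rough for every other smooth $g$ of mean zero.

\begin{lemma}\label{lem:key}
Under Assumptions~\ref{as:dens} and~\ref{as:rough} there is a constant $j_1$
such that, for all $g\in\cC^\beta$ and $j\ge j_1$,
\[
c2^{-j\alpha}|g|_{-t}-C2^{-j\beta}[g]_\beta\le\|\Delta_j\cT_1g\|
\le C2^{-j\alpha}|g|_{-t}+C2^{-j\beta}[g]_\beta .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:key}.\end{proof}

Let $\cV_k$ be the span of $\bigcup_{l<k}\Psi_l$. We look for $g\in\cV_k$ with
$\Delta_j\cF_1(g)\approx0$ at the finer level
\begin{equation}\label{eq:j}
j=\lceil qk\rceil+j_2 ,
\end{equation}
where $j_2\ge j_1$ is a large constant. Put $\sigma=2^{-k\tau}$ and
$g_k=\Pi_kR_0\in\cV_k$, and let $X$ be the matrix of $\Delta_j\cT_1$ on
$\cV_k$. We claim that
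\begin{equation}\label{eq:pop}
\|Xg\|\gtrsim\sigma\|g\|\quad(g\in\cV_k),\qquad
\|\Delta_j\cF_1(g_k)\|\lesssim\sigma2^{-k\beta}.
\end{equation}
Indeed, for $g\in\cV_k$ we have $[g]_\beta\le2^{k(\beta+t)}|g|_{-t}$, and
$2^{k(\beta+t)-j(\beta-\alpha)}\le2^{-j_2(\beta-\alpha)}$. For large $j_2$,
Lemma~\ref{lem:key} thus gives
$\|Xg\|\gtrsim2^{-j\alpha}|g|_{-t}\ge2^{-j\alpha-kt}\|g\|$. Next,
$\cF_1(g_k)=R_1-\cT_1(R_0-g_k)$. The lemma bounds its component at level $j$ by
$C2^{-j\beta}+C2^{-j\alpha-k(\beta+t)}$, and both terms are of order
$\sigma2^{-k\beta}$ by \eqref{eq:qtau}.

\subsection{Pilot estimates and one-step correction}

Let $\rho_a(s)$ be the stationary density of $(S,A)$, and let
$\rho=\sum_a\rho_a$. In this subsection $\cD_0,\dots,\cD_3$ are independent
stationary blocks of $n$ transitions each.

Choose $l$ with $2^{l\alpha}\asymp n^{1/4}$, and write $\Pi_l(s,x)$ for the
kernel of $\Pi_l$. Let $\wh\mu_a(s,s')$ be the average of
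$\ind{A_i=a}\Pi_l(s,S_i)\Pi_l(s',S_{i+1})$ over every
$\lceil\log^2n\rceil$-th transition in $\cD_0$. Put
\[
\wh\rho_a=\int\wh\mu_a(\cdot,s')\,ds',\qquad\wh\rho=\sum_a\wh\rho_a,\qquad
\wh p_a(s,s')=\frac{\wh\mu_a(s,s')}{\wh\rho_a(s)},\qquad
\wh r_a=\lambda\log\frac{\wh\rho_a}{\wh\rho}.
\]
Define $\wh\cT_a$ and $\wh\cF_a$ by substituting these pilots.

\begin{lemma}\label{lem:pilot}
Let $\alpha>d/2$ and $(P,R)\in\mathfrak M$. With probability at least $1-C/n$,
for all $a$,
\begin{equation}\label{eq:pilot}
\wh\rho_a\ge c,\qquad0\le\wh p_a\le2L,\qquad
\|\wh\rho_a-\rho_a\|_\infty+\|\wh P_a-P_a\|\le Cn^{-1/4}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:pilot}.\end{proof}

This accuracy is too low to be used directly in \eqref{eq:pop}, so we remove
the first-order error. Fix $a\ne0$ and finite wavelet combinations $g,\phi$.
Put
\[
\wh f=(\Id-\gamma\wh P_0)^{-1}(g-\wh r_0),\qquad
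w_a=\phi,\qquad w_0=-\wh\cT_a^{\,*}\phi,\qquad w_b=0\ \ (b\ne0,a),
\]
\[
h(s,b,s')=\frac{w_b(s)}{\wh\rho_b(s)}\big\{\lambda-\gamma\wh f(s')+\gamma\wh P_b\wh f(s)\big\}
-\lambda\frac{w_0(s)+w_a(s)}{\wh\rho(s)} .
\]
For $\ell=1,2,3$, define the wavelet coefficients of $\wt\cF_a^{(\ell)}(g)$ by
\begin{equation}\label{eq:onestep}
\ip\phi{\wt\cF_a^{(\ell)}(g)}=\ip\phi{\wh\cF_a(g)}
+\frac1n\sum_{i\in\cD_\ell}h(S_i,A_i,S_{i+1}).
\end{equation}
The right-hand side is linear in $\phi$ and affine in $g$.

\begin{lemma}\label{lem:onestep}
Let $(P,R)\in\mathfrak M$. On the event \eqref{eq:pilot}, for all $\phi$ and
$g$,
\[
\E\big[\ip\phi{\wt\cF_a^{(\ell)}(g)-\cF_a(g)}^2\,\big|\,\cD_0\big]
\lesssim n^{-1}\|\phi\|^2(1+\|g\|)^2 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:onestep}.\end{proof}

Write $\Delta_j\wt\cF_1^{(\ell)}(g)=X_\ell g-Y_\ell$ for $g\in\cV_k$. The
entries of $X$ may be much smaller than their sampling error, and then least
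squares on one block is biased towards zero. We avoid this by using $X_1$ as an
instrument for $X_2$.

\begin{algorithm}[ht]
\caption{Reward recovery from fine-scale instruments}\label{alg}
\begin{algorithmic}[1]
\Require The trajectory, a level $k$ with $2^{-2k\beta}\asymp\varepsilon_N$,
the level $j$ from \eqref{eq:j}, and a large odd constant $M$.
\State Cut the trajectory into $8M$ blocks of $n=\lfloor N/(8M)\rfloor$
transitions. Arrange the even-numbered blocks into $M$ groups
$(\cD_0,\dots,\cD_3)$.
\For{each group}
\State Compute the pilots from $\cD_0$ and the corrections \eqref{eq:onestep}.
\State Set $\wh g=(X_1^\top X_2)^{-1}X_1^\top Y_2$.
\State Form the candidate $\wt R_0=\wh g$, $\wt R_a=\Pi_k\wt\cF_a^{(3)}(\wh g)$
for $a\ne0$. If a step is undefined, set $\wt R=0$.
\EndFor
\State \Return the candidate with the smallest median $L_2$ distance to the $M$
candidates, truncated to $[-K,K]$.
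\end{algorithmic}
\end{algorithm}

If the kernel is known, we replace $X_1$ by $X$ and $\varepsilon_N$ by
$\varepsilon_N^\circ$. The last step is the usual median selection \cite{HS}.

\subsection{Final result: proof of Theorem~\ref{thm:upper}}\label{sec:final}

The loss is bounded, so we may assume that $N$ is large. Since $p_a\ge1/L$, the
retained blocks can be coupled with independent stationary blocks, with failure
probability at most $4M(1-1/L)^n$. We work with the independent blocks.
Consider one group, and condition on a pilot that satisfies \eqref{eq:pilot}.

Put $D=\dim\cV_k\asymp2^{kd}$, $J=|\Psi_j|\asymp2^{qkd}$ and
$\nu=1/(n\sigma^2)$. The choice of $k$ gives
$2^{k(2\beta+2\tau+d)}\lesssim N$ and $2^{k(2\beta+4\tau+(1+q)d)}\lesssim N^2$.
That is,
\begin{equation}\label{eq:tuning}
D\nu+DJ\nu^2\lesssim2^{-2k\beta}.
\end{equation}

\paragraph{Invertibility.}
Applying Lemma~\ref{lem:onestep} at $0$ and at $g/\|g\|$ gives
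$\E\ip\phi{(X_\ell-X)g}^2\lesssim\|\phi\|^2\|g\|^2/n$. So the common mean
$\bar X$ of $X_1$ and $X_2$ satisfies
$\|\bar X-X\|\lesssim n^{-1/2}=o(\sigma)$. By \eqref{eq:pop}, the matrix
$\Sigma=(\bar X^\top\bar X)^{1/2}$ has $\|\Sigma^{-1}\|\lesssim1/\sigma$. Write
\[
Z_\ell=X_\ell\Sigma^{-1}=O+F_\ell,\qquad O=\bar X\Sigma^{-1},\qquad O^\top O=\Id .
\]
The matrices $F_1,F_2$ are independent and centered, with
$\E\ip\phi{F_\ell g}^2\lesssim\nu\|\phi\|^2\|g\|^2$. Hence every entry of
$O^\top F_2$ and of $F_1^\top O$ has second moment $O(\nu)$. Conditioning on
$F_1$ shows that every entry of $F_1^\top F_2$ has second moment $O(J\nu^2)$.
In the Frobenius norm,
\[
\E\|Z_1^\top Z_2-\Id\|_{\mathrm F}^2\lesssim D^2\nu+D^2J\nu^2\lesssim2^{-k(2\beta-d)} .
\]
As $\beta>d/2$, the event $\mathcal G=\{\|Z_1^\top Z_2-\Id\|\le1/2\}$ has
probability at least $1-CN^{-c}$.

\paragraph{The error for action $0$.}
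Write $X_2g_k-Y_2=b+\xi$, where $b$ is the mean. By \eqref{eq:pop} and
Lemma~\ref{lem:onestep},
\[
\|b\|\lesssim\sigma2^{-k\beta}+n^{-1/2},\qquad\E\xi\xi^\top\preceq Cn^{-1}\Id ,
\]
and $\xi$ is independent of $Z_1$. On $\mathcal G$ we have
$\wh g-g_k=-\Sigma^{-1}(Z_1^\top Z_2)^{-1}Z_1^\top(b+\xi)$. Moreover,
\[
\E\|Z_1^\top b\|^2\lesssim(1+D\nu)\|b\|^2,\qquad
\E\|Z_1^\top\xi\|^2\lesssim n^{-1}\E\|Z_1\|_{\mathrm F}^2\lesssim n^{-1}(D+DJ\nu).
\]
Since $\|R_0-g_k\|\lesssim2^{-k\beta}$, we obtain from \eqref{eq:tuning}
\[
\E\big[\|\wh g-R_0\|^2\mathbf 1_{\mathcal G}\big]
\lesssim2^{-2k\beta}+D\nu+DJ\nu^2\lesssim\varepsilon_N .
\]

\paragraph{The other actions.}
For $a\ne0$,
\[
\wt R_a-R_a=\Pi_k\big(\wt\cF_a^{(3)}(\wh g)-\cF_a(\wh g)\big)
+\Pi_k\cT_a(\wh g-R_0)-(\Id-\Pi_k)R_a .
\]
The block $\cD_3$ is independent of $\wh g$. So, given $\wh g$, the first term
has mean squared norm $O(D(1+\|\wh g\|)^2/n)$. The operator $\cT_a$ is bounded
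by Lemma~\ref{lem:stab}, and the last term is $O(2^{-k\beta})$. Therefore
$\E[\|\wt R-R\|^2\mathbf 1_{\mathcal G}]\lesssim\varepsilon_N$.

\paragraph{Selection.}
Call a group good if \eqref{eq:pilot} and $\mathcal G$ hold. The groups are
independent. For a large constant $M$, a majority of them is good with
probability $1-O(1/N)$. In that case, let $x$ be the largest error of a good
candidate, so that $\E x^2\lesssim M\varepsilon_N$. A good candidate has median
distance at most $2x$. The selected candidate is therefore within $2x$ of some
good one, and within $3x$ of $R$. Truncation does not increase the error, and
$1/N\le\varepsilon_N$. This proves the first claim.

For a known kernel, $F_1=(X-\bar X)\Sigma^{-1}$ is deterministic, where
$\bar X=\E X_2$, and $\|F_1\|\lesssim\sqrt\nu$. Hence $\|Z_1\|\lesssim1$ and
$\E\|Z_1^\top Z_2-\Id\|_{\mathrm F}^2\lesssim D^2\nu$. The same argument
applies with all terms containing $J$ removed. It requires only
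$D\nu\lesssim2^{-2k\beta}$, which holds when
$2^{-2k\beta}\asymp\varepsilon_N^\circ$.\qed

\appendix

\section{Proof of Theorem~\ref{thm:ident}}\label{app:ident}

For (a), let $f\in\cC^\infty$. Then
$(\Id-\gamma P_a)f\in\cC^\alpha\subset\cC^\beta$ for every $a$, and
$\Id-\gamma P_0$ is injective. This gives infinitely many independent shaping
terms in $\cC^\beta$. We turn to (b).

\paragraph{A sufficient condition.}
A kernel with continuous densities is identifying if it has the following two
properties.
\begin{enumerate}[label=(I\arabic*)]
\item If $W\in\cC^0$ and $(P_a-P_0)W\in\cC^\beta$ for all $a$, then $W$ is
constant.
\item If a reward and its value function both lie in $\cC^\beta$, then the
value function is constant.
\end{enumerate}
To see this, let $(R,\gamma)$ and $(R',\gamma')$ induce the same policy. Their
values $V,V'$ are continuous. Put $W=\gamma V-\gamma'V'$. By \eqref{eq:shape},
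$R_a-R'_a=V-V'-P_aW$. Taking differences between actions and using (I1), we
find that $W$ is constant. Hence
\[
R_a-R_a'=(1-\gamma/\gamma')V+\text{const},
\]
with the same constant for all $a$. If $\gamma=\gamma'$, we are done, using
only (I1). Otherwise $V\in\cC^\beta$, so $V$ is constant by (I2), and so is
$R-R'$.

\paragraph{A separable algebra.}
Fix $P\in\mathcal P^\alpha$. Let $\cK$ be the closed subalgebra of $\cC^\alpha$
generated by $\cC^\beta$, the spaces $P_a(\cC^0)$ and $\kappa*\cC^0$. The
embedding $\cC^\beta\to\cC^\alpha$ is compact. The operators $P_a$ and
$f\mapsto\kappa*f$ are bounded from the separable space $\cC^0$ to
$\cC^\alpha$. Hence $\cK$ is separable. If $u\in\cK$ and $\Phi$ is smooth, then
$\Phi(u)\in\cK$, as one sees by approximating $\Phi$ by polynomials in
$C^{\lceil\alpha\rceil}$ on the range of $u$.

For each ball with rational center and radius, fix a smooth cutoff $\chi$ that
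is supported in the ball and equals one on a smaller ball. Two independent
copies $B,B'$ of \eqref{eq:B} almost surely differ in the sign of some wavelet
supported in $\{\chi=1\}$. So $\|\chi B-\chi B'\|_{\cC^\alpha}\ge c$ almost
surely, for a fixed $c>0$. It follows that $\chi B$ lies in any given ball of
radius $c/3$ with probability zero. Countably many such balls cover $\cK$.
Thus, almost surely, $\chi B\notin\cK$ for every $\chi$. Fix such a $B$.

\paragraph{The perturbed kernel is identifying.}
The perturbed operator is $\wt P_1f=P_1f+\eta B\,(\kappa*f)$. We claim that
\begin{equation}\label{eq:escape}
f\in\cC^0,\quad\wt P_1f\in\cK\quad\Longrightarrow\quad f\text{ is constant}.
\end{equation}
Otherwise $F=\kappa*f$ is not identically zero, and $BF\in\cK$. Choose $\chi$
so that $F$ is bounded away from zero on its support, and a smooth $\Phi$ with
$\Phi(F)F=1$ there. Then $\chi B=\chi\,\Phi(F)\,BF\in\cK$, a contradiction.

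In (I1) we have $\wt P_1W\in P_0W+\cC^\beta\subset\cK$, so \eqref{eq:escape}
applies. In (I2), the Bellman equation gives
\[
e^{(R_1+\gamma\wt P_1V)/\lambda}
=e^{V/\lambda}-\sum_{a\ne1}e^{(R_a+\gamma P_aV)/\lambda}\in\cK .
\]
This function is positive, so taking logarithms gives $\wt P_1V\in\cK$. Again
\eqref{eq:escape} applies. This proves the almost sure statement, and letting
$\eta\to0$ proves density.

\paragraph{The $G_\delta$ property.}
For an integer $i\ge2$, consider the set of kernels under which two pairs
$(R,\gamma)$ and $(R',\gamma')$ induce the same policy, have $\cC^\beta$ norms
at most $i$ and discount factors in $[1/i,1-1/i]$, and satisfy
\[
\operatorname{osc}(R-R')+|\gamma-\gamma'|\operatorname{osc}(V)\ge1/i .
\]
Here $\operatorname{osc}=\max-\min$. The map $(P,R,\gamma)\mapsto V$ is
continuous in uniform norms, so this set is closed by the Arzel\`a--Ascoli
theorem. The union over $i$ is the set of kernels that are not
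identifying.\qed

\subsection{Proof of Proposition~\ref{prop:walker}}\label{app:walker}

Let $\Phi(s,x,y)$ be smooth, and real analytic in $x\in\mathbb R$. Let $y(s)$
be a vector of $\cC^\beta$ functions with $\Phi(s,B(s),y(s))=0$ on $O$. If
$\partial_x\Phi(s,B(s),y(s))\ne0$ at some $s\in O$, the implicit function
theorem makes $B$ a smooth function of $(s,y(s))$ nearby. This contradicts the
assumption on $B$. Repeating the argument with $\partial_x\Phi$,
$\partial_x^2\Phi,\dots$ and using analyticity, we get
\begin{equation}\label{eq:allx}
\Phi(s,x,y(s))=0\qquad\text{for all }s\in O,\ x\in\mathbb R .
\end{equation}

To check (I1), put $F=\E W(\cdot+\xi_1)$. This function is analytic, and
$P_0W=F$. So $P_aW(s)=F(s+B(s)v_a)$ lies in $\cC^\beta$. By \eqref{eq:allx}
with $\Phi=F(s+xv_a)-y$, we have $v_a\cdot\nabla F=0$ on $O$ for every $a$.
Hence $F$ is constant. Gaussian convolution is injective, so $W$ is constant.

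To check (I2) when $O=\sS$, put $y_a=e^{(R_a-V)/\lambda}>0$ and
$G=\exp(\gamma\E V(\cdot+\xi_1)/\lambda)$. The Bellman equation reads
$\sum_ay_a(s)G(s+B(s)v_a)=1$. By \eqref{eq:allx}, $\sum_ay_a(s)G(s+xv_a)$ does
not depend on $x$. If $s$ maximizes $G$, comparison with $x=0$ shows that every
point $s+xv_a$ does too. The $v_a$ span $\mathbb R^d$, so $G$ is constant, and
so is $V$.\qed

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

Since $t>\alpha+d$, we have $\kappa\in\cC^\alpha$, and
Assumption~\ref{as:dens} holds. Let $f$ have mean zero and put $F=\kappa*f$, so
that $\|F\|\asymp|f|_{-t}$. Then $\|P_af\|\lesssim|f|_{-t}$, which gives
\eqref{eq:R1}. Since $\omega_j(f)\ge2^{-jm}|f|_{-t}$, the other two
inequalities hold at any finite number of levels once $L$ is large. The smooth
parts of the kernels contribute at most
$C2^{-j(m+t)}|f|_{-t}\le C2^{-jt}\omega_j(f)$ at level $j$. It remains to bound
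$\|\Delta_j(BF)\|$ for large $j$.

Enclose the support of each $\psi\in\Psi_j$ in a cube $I_\psi$ of side
$C2^{-j}$, so that these cubes cover $\sS$ with bounded overlap. For
$i\in\{1,m'\}$, where $m'=\lceil m+t\rceil$, define
\[
\Omega_i^2=\sum_{\psi\in\Psi_j}\ \inf_{\deg z<i}\|F-z\|^2_{L_2(I_\psi)},
\]
the infimum being over polynomials $z$. As a function of $F$, $\Omega_i$ is a
seminorm. It is at most $C\|F\|$, and at most $C2^{-ji}\|F\|_{H^i}$ by the
Bramble--Hilbert lemma. Applying this to each $\kappa*\Delta_lf$ gives
\[
\Omega_i\lesssim\sum_l\min\{1,2^{i(l-j)}\}\,2^{-lt}\|\Delta_lf\| .
\]
For $i=1$, split the sum at $l=j-w$, where $w$ is a fixed integer. We obtain
\begin{equation}\label{eq:Omega}
\Omega_{m'}\lesssim2^{-jt}\omega_j(f),\qquad
\Omega_1\lesssim2^{-w}|f|_{-t}+2^{w(m+t)}2^{-jt}\omega_j(f).
\end{equation}

On $I_\psi$, let $F_\psi$ be the mean of $F$ and let $z_\psi$ be its best
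polynomial approximation of degree below $m'$. Let $b_\psi$ be a Taylor
polynomial of $B$ with $|B-b_\psi|\lesssim2^{-j\alpha}$ there. By the vanishing
moments of $\psi$,
\[
\ip{BF}\psi=F_\psi\ip B\psi+\ip{(B-b_\psi)(F-F_\psi)}\psi+\ip{b_\psi(F-z_\psi)}\psi .
\]
As vectors indexed by $\psi$, the last two terms have Euclidean norm
$O(2^{-j\alpha}\Omega_1+\Omega_{m'})$. The norm of the first term is of order
$2^{-j\alpha}(\sum_\psi|I_\psi|F_\psi^2)^{1/2}$, and this square root lies
between $\|F\|-\Omega_1$ and $C\|F\|$. Taking $w$ large in \eqref{eq:Omega}
gives
\[
c2^{-j\alpha}|f|_{-t}-C2^{-jt}\omega_j(f)\le\|\Delta_j(BF)\|
\le C2^{-j\alpha}|f|_{-t}+C2^{-jt}\omega_j(f).
\]
This implies \eqref{eq:R2} and \eqref{eq:R3}.\qed

\section{Technical proofs for Section~\ref{sec:est}}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

The operator $\cT_1$ preserves constants, so we may assume that $g\ne0$ has
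mean zero. Put $f=(\Id-\gamma P_0)^{-1}g$. Then
\[
\cT_1g=g-\gamma(P_1-P_0)f .
\]
From $f=g+\gamma(\Id-\gamma P_0)^{-1}P_0g$, Lemma~\ref{lem:stab} and
\eqref{eq:R1}, we get $|f|_{-t}\lesssim|g|_{-t}$. From $g=f-\gamma P_0f$ and
\eqref{eq:R1} applied to $f-\int f$, we get the reverse inequality. Note that
\eqref{eq:R2} and \eqref{eq:R3} are unaffected by adding a constant to $f$.

Put $x_j=2^{-j\alpha}|g|_{-t}+2^{-j\beta}[g]_\beta$ and
$H=\sup_j\|\Delta_jf\|/x_j$. This supremum is finite because
$f=g+\gamma P_0f\in\cC^\alpha$. Since $0<\alpha<\beta<m$, summing geometric
series gives $\omega_j(f)\le CHx_j$. Now \eqref{eq:R2} yields
\[
\|\Delta_jf\|\le\|\Delta_jg\|+\|\Delta_jP_0f\|\le\Big(C+\frac{CH}{j+1}\Big)x_j .
\]
For $j$ above a constant $j_0$, the right-hand side is at most $(C+H/2)x_j$.
For $j\le j_0$ we have
$\|\Delta_jf\|\lesssim\|g\|\lesssim[g]_\beta\lesssim x_j$. Hence $H\le C$, and
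$\omega_j(f)\lesssim x_j$.

The upper bound of the lemma now follows from \eqref{eq:R2}. By \eqref{eq:R3},
\[
\|\Delta_j\cT_1g\|\ge c2^{-j\alpha}|g|_{-t}-\frac{Cx_j}{j+1}-2^{-j\beta}[g]_\beta .
\]
This gives the lower bound as soon as $C/(j+1)\le c/2$.\qed

\subsection{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}

The value function is bounded by a constant. So $Q_a=R_a+\gamma P_aV$ and
$\pi^\star(a\mid\cdot)$ are bounded in $\cC^\alpha$, and $\pi^\star\ge c$. By
stationarity, $\rho=\sum_a\int\rho_a(s)p_a(s,\cdot)\,ds$. Thus $\rho\ge1/L$ and
$\|\rho\|_{\cC^\alpha}\le L$. It follows that $\rho_a\ge c$, and that the joint
density $\mu_a(s,s')=\rho_a(s)p_a(s,s')$ has $\|\mu_a\|_\alpha\le C$.

We may assume that $n$ is large. The $n_0\asymp n/\log^2n$ transitions used by
the pilot can be coupled with independent ones, with failure probability at
most $n(1-1/L)^{\log^2n-1}=O(1/n)$. The mean of $\wh\mu_a$ is
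$(\Pi_l\otimes\Pi_l)\mu_a$. Approximating in one variable at a time shows that
it is within $C2^{-l\alpha}\lesssim n^{-1/4}$ of $\mu_a$ in the uniform norm.
Since $\alpha>d/2$, we have $2^{ld}\lesssim n^{1/2-c}$.

Let $\Phi(s)$ be the vector of scaling functions of level $l$. It has a bounded
number of nonzero entries, each $O(2^{ld/2})$. The coefficient matrix of
$\wh\mu_a$ is the average of $G_i=\ind{A_i=a}\Phi(S_i)\Phi(S_{i+1})^\top$. Each
entry of $G_i$ has second moment $O(1)$, and so has each entry of $\Phi(S_i)$.
Bernstein's inequality and a union bound give, with probability $1-O(1/n)$,
\[
\|\wh\mu_a-\E\wh\mu_a\|_\infty\lesssim2^{ld}\sqrt{\frac{\log n}{n_0}}=o(1),\qquad
\|\wh\rho_a-\E\wh\rho_a\|_\infty\lesssim\sqrt{\frac{2^{ld}\log n}{n_0}}\lesssim n^{-1/4}.
\]
This proves all claims except the one about operator norms.

The quantities $\|G_i\|$, $\|\E G_iG_i^\top\|$ and $\|\E G_i^\top G_i\|$ are at
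most $x=C2^{ld}$. For i.i.d.\ matrices of size at most $n$ with these bounds,
the matrix Bernstein inequality \cite[Theorem~1.6]{Tropp} says that the average
is within $C(\sqrt{x\log n/n_0}+x\log n/n_0)$ of its mean with probability
$1-O(1/n)$. So the integral operator with kernel $\wh\mu_a-\mu_a$ has norm
$O(n^{-1/4})$. Finally,
$\wh p_a-p_a=\wh\rho_a^{-1}(\wh\mu_a-\mu_a)+(\wh\rho_a^{-1}-\rho_a^{-1})\mu_a$.\qed

\subsection{Proof of Lemma~\ref{lem:onestep}}\label{app:onestep}

Condition on $\cD_0$. Write $\epsilon=n^{-1/4}$ and $G=1+\|g\|$. On the event
\eqref{eq:pilot}, the $\wh p_a$ are bounded transition densities. By
Lemma~\ref{lem:stab} and the resolvent identity,
\[
\|\wh f\|+\|\wh P_b\wh f\|_\infty\lesssim G,\qquad\|w_b\|\lesssim\|\phi\|,\qquad
\|\wh\cT_a-\cT_a\|\lesssim\epsilon .
\]

\paragraph{Bias.}
Put $\delta_b=r_b-\wh r_b-\gamma(P_b-\wh P_b)\wh f$, so that
$\|\delta_b\|\lesssim\epsilon G$. The definition of $\wh f$ gives
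$g-r_0=(\Id-\gamma P_0)\wh f-\delta_0$. Therefore
\[
\cF_a(g)=r_a+(\Id-\gamma P_a)\wh f-\cT_a\delta_0=\wh\cF_a(g)+\delta_a-\cT_a\delta_0 ,
\]
and
\[
\ip\phi{\cF_a(g)-\wh\cF_a(g)}=\sum_b\ip{w_b}{\delta_b}+O(\epsilon^2\|\phi\|G).
\]
Under the stationary law,
\[
\E h=\sum_b\Big\langle w_b,\ \lambda\Big(\frac{\rho_b}{\wh\rho_b}-\frac\rho{\wh\rho}\Big)
-\gamma\frac{\rho_b}{\wh\rho_b}(P_b-\wh P_b)\wh f\Big\rangle .
\]
Both density ratios are $1+O(\epsilon)$ uniformly. Expanding the logarithms in
$r_b-\wh r_b=\lambda\log(\rho_b/\wh\rho_b)-\lambda\log(\rho/\wh\rho)$ shows
that $\E h=\sum_b\ip{w_b}{\delta_b}+O(\epsilon^2\|\phi\|G)$. So the bias is
$O(n^{-1/2}\|\phi\|G)$.

\paragraph{Variance.}
A transition has bounded joint density, so $\E h^2\lesssim\|\phi\|^2G^2$. Write
$h_i=h(S_i,A_i,S_{i+1})$. Since $p_a\le L$ and $\rho\ge1/L$, we have
$|\E[h_1\mid S_0]|\le L^2\E|h|$. Each further step of the chain contracts the
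oscillation of this conditional expectation by the factor $1-1/L$. Hence
$|\operatorname{Cov}(h_0,h_i)|\lesssim(1-1/L)^{i-2}\,\E h^2$ for $i\ge2$. The
average in \eqref{eq:onestep} therefore has variance $O(\E h^2/n)$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use Assouad's lemma \cite[Section~2.7]{Tsybakov} in the following form. Let
the parameter range over $\{0,1\}^D$, and let the loss be a sum of $D$
nonnegative terms. Suppose that, for any two parameters differing only in bit
$i$, the laws of the data are within $1/2$ in total variation, and the two
$i$-th loss terms add up to at least $x$ for every estimate. Then the average
risk is at least $Dx/4$.

\subsection{A rough operator}

Choose a constant $c_0$ such that, for $j\ge c_0$, every dyadic cube $I$ of
side $2^{c_0-j}$ contains the supports of two distinct wavelets
$\varphi_I,\varphi_I'\in\Psi_j$. We call these cubes the cells of level $j$.
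There are $J_j=2^{(j-c_0)d}$ of them.

For $\psi\in\Psi_l$, let $h_\psi$ be the Haar wavelet with the same level,
position and type. If $j>l+c_0$, it takes a constant value $h_\psi(I)$ on each
cell of level $j$, and we put
\[
u_{\psi,j}=J_j^{-1/2}\sum_Ih_\psi(I)\varphi_I .
\]
For $j\le l+c_0$ we put $u_{\psi,j}=0$. For fixed $j$ the nonzero functions
$u_{\psi,j}$ are orthonormal, because the Haar wavelets are.

We will \emph{randomize} some of the nonzero $u_{\psi,j}$. This means replacing
them by $J_j^{-1/2}\sum_I\zeta_{\psi,I}\varphi'_I$, with signs
$\zeta_{\psi,I}=\pm1$. The randomized functions are orthogonal to the others.
We call the signs \emph{admissible} if, at each level $j$, the randomized
functions form a matrix with singular values in $[1/2,2]$. Define
\[
u_\psi=2^{-lt}\sum_j2^{-j\alpha}u_{\psi,j}\quad(\psi\in\Psi_l),\qquad
u(s,s')=\sum_\psi u_\psi(s)\psi(s'),
\]
and let $U$ be the operator with kernel $u$. Thus $U\psi=u_\psi$ and $U1=0$.

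For any signs, the wavelet coefficients of $u_{\psi,j}$ are
$O(2^{(l-j)d/2})$. So $\|u_\psi\|_{\cC^\alpha}\lesssim2^{-l(t-d/2)}$. Using
$\sum_{\psi\in\Psi_l}|\psi|\lesssim2^{ld/2}$ and $t>\alpha+d$, we get
\begin{equation}\label{eq:unorm}
\|u\|_\alpha\lesssim\sum_l2^{-l(t-d)}+\sup_l2^{l(\alpha+d-t)}\le C .
\end{equation}
For admissible signs, with $\Pi_i=\Pi_0$ for $i<0$,
\begin{equation}\label{eq:Uiso}
\tfrac12|\Pi_{j-c_0}f|_{-t}\le2^{j\alpha}\|\Delta_jUf\|\le2|f|_{-t},\qquad
|f-\Pi_{j-c_0}f|_{-t}\lesssim2^{-jt}\omega_j(f).
\end{equation}

For a large level $k$ and $\theta\in\{0,1\}^{\Psi_k}$, put
\[
v=2^{-k(\beta+d/2)},\qquad f_\theta=v\sum_{\psi\in\Psi_k}\theta_\psi\psi,\qquad
j_*=\lceil qk\rceil .
\]
Split $Uf_\theta=f_\theta^-+f_\theta^+$, where
$f_\theta^-=\Pi_{j_*}Uf_\theta$. For $\psi\in\Psi_k$ we never randomize
$u_{\psi,j}$ with $j<j_*$. The Haar wavelets of one level have bounded overlap,
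so the coefficients of $f_\theta^-$ at level $j<j_*$ are at most
$C2^{-k(\beta+t)}2^{-j(\alpha+d/2)}\le C2^{-j(\beta+d/2)}$. Therefore
\begin{equation}\label{eq:ftheta}
\|f_\theta\|_{\cC^\beta}+\|f_\theta^-\|_{\cC^\beta}\le C,\qquad
\|f_\theta^+\|_{\cC^\alpha}\lesssim v\sum_{\psi\in\Psi_k}\|u_\psi\|_{\cC^\alpha}\le C .
\end{equation}
In what follows $\eta>0$ is a small constant, and $L$ is chosen after $\eta$.

\subsection{Part (a): known kernel}

Take $2^{-2k\beta}\asymp\varepsilon_N^\circ$, randomize nothing, and set
\[
p_a=1+\eta\ind{a=1}u,\qquad R_a^\theta=\eta f_\theta-\gamma\eta^2\ind{a=1}f_\theta^- .
\]
By \eqref{eq:unorm}--\eqref{eq:ftheta}, these pairs lie in $\mathfrak M$, and
$p_a\le2$. Subtracting the shaping term $\eta(\Id-\gamma P_a)f_\theta$ shows
that $R^\theta$ induces the same policy as the reward
$\gamma\eta^2\ind{a=1}f_\theta^+$. Flipping one bit of $\theta$ changes the
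latter by $O(\eta^2v2^{-k\tau})$ in $L_2$. By the chain rule and
Lemma~\ref{lem:stab}, the divergence between the two trajectory laws is at most
$C\eta^4Nv^22^{-2k\tau}\le C\eta^4$. Pinsker's inequality and Assouad's lemma,
applied to the coefficients of $R_0^\theta$ at level $k$, give a risk of at
least $c\eta^2v^2|\Psi_k|\asymp\varepsilon_N^\circ$.

\subsection{Mixtures of Markov chains with hidden signs}

\begin{lemma}\label{lem:mix}
Partition $\sS$ into $J$ cells $I$ of equal volume. Let $g_I$ be supported in
$I$, with $|g_I|\le\sigma$. Let $\psi,\psi_0$ have mean zero and unit norm, put
$\Theta=|\psi|+|\psi_0|$, and suppose that $\sigma\Theta\le1/4$ and $0<v\le1$.
Let $\bar p_a$ be transition densities with values in $[3/4,5/4]$. For
$\vartheta\in\{0,1\}$, draw independent uniform signs $\zeta_I$, and run a
fixed policy for $N$ steps from a uniform state under
\[
\bar p_a(s,s')+\ind{a=1}\sum_I\zeta_Ig_I(s)(\psi-\vartheta v\psi_0)(s').
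\]
Let $\PP_\vartheta$ be the marginal law of the trajectory. Then, for an
absolute constant $C$,
\[
\KL(\PP_0\mid\PP_1)\le Cv^2N\sigma^2\min\{1,N\sigma^2/J\}.
\]
\end{lemma}
\begin{proof}
All transition densities lie in $[1/2,3/2]$. The divergence between two such
densities is at most twice their squared $L_2$ distance. Convexity and the
chain rule give the bound $2v^2N\sigma^2$. So assume that $N\sigma^2\le J$. Put
\[
x^\vartheta_{I,i}=\ind{A_i=1}
\frac{g_I(S_i)(\psi-\vartheta v\psi_0)(S_{i+1})}{\bar p_1(S_i,S_{i+1})}
\in[-\tfrac13,\tfrac13],\qquad
\Lambda^\vartheta_{I,n}=\sum_{i<n}\artanh x^\vartheta_{I,i}.
\]
The likelihood of the signs after $n$ transitions is proportional to
$\prod_I\prod_{i<n}(1+\zeta_Ix^\vartheta_{I,i})$. So the posterior mean of
$\zeta_I$ is $\tanh\Lambda^\vartheta_{I,n}$. Given the past, with $S_n\in I$,
the density of $S_{n+1}$ under $\PP_\vartheta$ is therefore
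\[
\bar p_{A_n}(S_n,\cdot)
+\ind{A_n=1}g_I(S_n)\tanh(\Lambda^\vartheta_{I,n})(\psi-\vartheta v\psi_0).
\]
Define $\Xi_{I,n}=(\Lambda^0_{I,n},(\Lambda^0_{I,n}-\Lambda^1_{I,n})/v)\in\mathbb R^2$.
Since $\tanh$ is $1$-Lipschitz, the chain rule gives
\begin{equation}\label{eq:chain}
\KL(\PP_0\mid\PP_1)\le Cv^2\sigma^2\sum_{n<N}\sum_I
\E\big[\ind{S_n\in I}|\Xi_{I,n}|^2\big],
\end{equation}
where expectations are taken for $\vartheta=0$.

On $[-1/3,1/3]$, the derivative of $\artanh x-x$ is at most $|x|$ in absolute
value. Hence
\[
\Xi_{I,i+1}-\Xi_{I,i}=\ind{A_i=1}
\frac{g_I(S_i)\,(\psi,\psi_0)(S_{i+1})}{\bar p_1(S_i,S_{i+1})}
+O\big(\sigma^2\ind{S_i\in I}\Theta(S_{i+1})^2\big).
\]
This increment is $O(\sigma\ind{S_i\in I}\Theta(S_{i+1}))$. Given the signs and
the trajectory up to $A_i$, the density of $S_{i+1}$ is
$\bar p_{A_i}(S_i,\cdot)+O(\sigma\Theta)$. Since $\psi$ and $\psi_0$ have mean
zero, the conditional mean of the increment is $O(\sigma^2\ind{S_i\in I})$.

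Let $N_I$ be the number of visits to $I$. The densities are bounded, so
$\E N_I\lesssim N/J$ and $\E N_I^2\lesssim N/J+N^2/J^2$. Splitting $\Xi_{I,n}$
into a martingale and a predictable part gives
\[
\E|\Xi_{I,n}|^2\lesssim\sigma^2\E N_I+\sigma^4\E N_I^2\lesssim N\sigma^2/J .
\]
Only the last increment of $\Xi_{I,n}$ depends on $S_n$. Separating it, we get
for $n\ge1$
\[
\E\big[\ind{S_n\in I}|\Xi_{I,n}|^2\big]
\lesssim\frac1J\,\E|\Xi_{I,n-1}|^2+\frac{\sigma^2}J\int_I\Theta^2 .
\]
The sum over $I$ is $O(N\sigma^2/J)$. Substituting this into \eqref{eq:chain}
finishes the proof.
\end{proof}

\subsection{Part (b): unknown kernel}

Take $2^{-2k\beta}\asymp\varepsilon_N$. Randomize $u_{\psi,j}$ for all
$\psi\in\Psi_k$ and $j\ge j_*$, using independent uniform signs. The singular
values of a $J\times D$ matrix of such signs lie within $C(\sqrt D+x)$ of
$\sqrt J$ with probability at least $1-2e^{-x^2}$
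\cite[Theorem~4.6.1]{Vershynin}. Since $q>1$, we have $|\Psi_k|=o(J_{j_*})$. So
the signs are admissible with probability at least
$1-\sum_{j\ge j_*}2e^{-cJ_j}=1-o(1)$.

\paragraph{The models.}
We build models that all have the same expert policy. Fix $\psi_0\in\Psi_0$,
write $u_0=u_{\psi_0}$, and put
\[
z=-\frac\lambda{\gamma\eta}\log\frac{|\sA|-1+\exp(\gamma\eta^2u_0/\lambda)}{|\sA|},
\qquad\text{so that}\quad\|z\|_{\cC^\alpha}=O(\eta).
\]
Define
\begin{equation}\label{eq:hard}
\begin{aligned}
p_a^\theta(s,s')&=1+z(s)\psi_0(s')+\eta\ind{a=1}\{u(s,s')-f_\theta^+(s)\psi_0(s')\},\\
R_a^\theta&=\eta(\psi_0+f_\theta)-\gamma\eta^2\ind{a=1}f_\theta^- .
\end{aligned}
\end{equation}
The reward does not depend on the signs. For $W=\eta(\psi_0+f_\theta)$ we have
$P_a^\theta W=\eta z+\eta^2\ind{a=1}(u_0+f_\theta^-)$. Hence
\[
R_a^\theta+\gamma P_a^\theta W-W=\gamma\eta z+\gamma\eta^2\ind{a=1}u_0 .
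\]
By the choice of $z$, the function $W+\lambda\log|\sA|/(1-\gamma)$ solves
\eqref{eq:bellman}. So for all $\theta$ and all signs,
\begin{equation}\label{eq:policy}
\pi^\star(a\mid s)\propto\exp\big(\gamma\eta^2\ind{a=1}u_0(s)/\lambda\big).
\end{equation}

\paragraph{Membership in $\mathfrak M$.}
By \eqref{eq:unorm} and \eqref{eq:ftheta}, $R^\theta\in\mathcal R^\beta(K)$ and
$\|p_a^\theta-1\|_\alpha=O(\eta)$. Let $f$ have mean zero. Then
$P_0^\theta f=\ip{\psi_0}fz$, and $|\ip{\psi_0}f|\le|f|_{-t}$. This gives
\eqref{eq:R1}, and \eqref{eq:R2} for $a=0$. Next,
$\Delta_j(P_1^\theta-P_0^\theta)f=\eta\Delta_jU\wt f$, where $\wt f=f$ for
$j<j_*$ and $\wt f=f-\ip{\psi_0}ff_\theta$ for $j\ge j_*$. For large $k$ we
have $|\wt f-f|_{-t}\le|f|_{-t}/2$. So for admissible signs \eqref{eq:Uiso}
gives \eqref{eq:R3}, and \eqref{eq:R2} for $a=1$.

\paragraph{Distance between neighbors.}
Let $\PP^\theta$ be the law of the trajectory averaged over all signs. Fix
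$\psi\in\Psi_k$. The bit $\theta_\psi$ and the signs $\zeta_{\psi,I}$ enter the
kernel only through the following part of $p_1^\theta$:
\[
\sum_{j\ge j_*}\ \sum_{I\text{ of level }j}\zeta_{\psi,I}\,g_I(s)\,
(\psi-\theta_\psi v\psi_0)(s'),\qquad
g_I=\eta2^{-kt-j\alpha}J_j^{-1/2}\varphi_I' .
\]
Here $|g_I|\le\sigma_j:=C\eta2^{-kt-j\alpha}$. In this sum, change
$\theta_\psi$ from $0$ to $1$ one level at a time, keeping the policy
\eqref{eq:policy} fixed. The intermediate kernels are transition densities of
the form $1+O(\eta)$, and they converge uniformly to the final kernel.

At the step for level $j$, condition on all signs except the $\zeta_{\psi,I}$
with $I$ of level $j$. Lemma~\ref{lem:mix} then applies. By Pinsker's
inequality, convexity and the triangle inequality, neighbors $\theta,\theta'$
satisfy
\begin{align*}
\|\PP^\theta-\PP^{\theta'}\|_{\mathrm{TV}}
&\le Cv\sum_{j\ge j_*}\min\big\{\sqrt N\sigma_j,\ N\sigma_j^2J_j^{-1/2}\big\}\\
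&\le C\eta\min\big\{N2^{-k(2\beta+2\tau+d)},\ N^22^{-k(2\beta+4\tau+(1+q)d)}\big\}^{1/2}.
\end{align*}
By the choice of $k$, one of the two terms in the minimum is bounded. So the
distance is at most $1/2$ for small $\eta$.

\paragraph{Conclusion.}
Restrict the loss to the coefficients $\eta v\theta_\psi$ of $R_0^\theta$, and
truncate their estimates to $[0,\eta v]$. This only decreases the loss, which
is now at most $x=\eta^2v^2|\Psi_k|\asymp\varepsilon_N$. By Assouad's lemma,
the risk averaged over $\theta$ and the signs is at least $x/8$. Inadmissible
signs contribute $o(x)$. So some model in $\mathfrak M$ has risk at least $x/9$.

\subsection{Part (c): the policy}

Use \eqref{eq:hard} with $\theta=0$. This time randomize only $u_{\psi_0,j}$,
at a single level with $2^{j(2\alpha+d)}\asymp N$, and regard the $J_j$ signs
as the parameter. All signs are admissible, so these models lie in
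$\mathfrak M$, and \eqref{eq:policy} still holds. Flipping one sign changes
$u_0$ on one cell only, by a function of squared norm
$4\cdot2^{-2j\alpha}/J_j\asymp1/N$. The kernel and the policy at $s$ are
$O(\eta)$-Lipschitz functions of $u_0(s)$ and are bounded below. So the
divergence between neighboring trajectory laws is $O(\eta^2)$. By
\eqref{eq:policy}, the two policies are at squared distance at least
$c\eta^4/N$ on that cell. Assouad's lemma gives a risk of order at least
$J_j/N\asymp N^{-2\alpha/(2\alpha+d)}$.\qed

\section{Further interpretations and limitations}\label{app:ext}

\paragraph{Roughness down to a finite scale.}
The proof of Theorem~\ref{thm:upper} uses the lower bound \eqref{eq:R3} only at
the level $j$ chosen in \eqref{eq:j}. For a given sample size, the risk bound
therefore also holds for kernels that are smooth below that scale. In
Proposition~\ref{prop:example}, for instance, the coefficients of $B$ above
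level $j$ may vanish. Exact identification can then fail, but all compatible
rewards in $\mathcal R^\beta(K)$ are within squared distance $O(\varepsilon_N)$
of each other.

\paragraph{What is not proved.}
The minimax rates assume a known discount factor and $\alpha>d/2$, and the
tuning uses the model parameters. The lower bounds assume $t>\alpha+d$. We have
not optimized the dependence of the constants on $\gamma$ and $\lambda$. For an
unknown discount factor, for $\alpha\le d/2$, and for the Gaussian model
\eqref{eq:walker} with H\"older terrain, we prove identification and
consistency but no rate.

\end{document}
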